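# Lie algebras and Magnus expansions of closed reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The master equation of isomerisation has a two-dimensional Lie algebra, and its Magnus series converges on an interval independent of the number of molecules. We ask which other reactions share these properties. The answer is found for all mass-action networks in which mass cannot increase, when the rates vary in a compact convex set that spans the space of rates. There are three types, recognisable from the list of reactions. In the first, the dimension is bounded and the interval does not shrink to zero as the volume $V$ grows. In the second, the dimension grows at least linearly in $V$, yet the interval still does not shrink to zero. In the third, the dimension grows and the interval of convergence common to all admissible rates has length of exact order $1/V$. Michaelis–Menten kinetics is of the third type. We also show that a single closed reversible reaction with no species on both sides is either an isomerisation or generates, on each communicating class, every matrix with zero column sums.

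**AMS:** 60J28, 17B80, 34A25, 65L05, 92C45

## 1 Introduction

Magnus showed in 1954 how to solve a linear differential equation with time-varying coefficients by a single exponential [16]. Ten years later Wei and Norman used a product of exponentials instead [21]. Both constructions take place in the Lie algebra generated by the coefficients, and both work best when that algebra is small.

Iserles and MacNamara [11] found a striking instance in chemical kinetics. For the isomerisation $S_1\leftrightarrow S_2$ with rates $1\pm f(t)$, the master equation has the matrix $A^{[0]}+f(t)A^{[1]}$, where

$$[A^{[0]},A^{[1]}]=-2A^{[1]}. \tag{1.1}$$

The matrices grow with the number of molecules, but the algebra remains two-dimensional. They used this to explain why Magnus methods tolerate steps far longer than the norm condition of Moan and Niesen [17] would suggest.

*Which other chemical reactions behave like this?* One might guess that the answer is simply the first-order reactions, and that a small algebra and a long step always come together. Neither guess is quite right.

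### 1.1 Models of closed reaction networks

Consider $d$ species and $R$ distinct reactions $y_j\to y_j'$, where $y_j,y_j'\in\mathbb Z_+^d$ and $\nu_j=y_j'-y_j\neq0$. Reaction $j$ has $|y_j|=\sum_s y_{js}$ *reactants*, always counted with multiplicity. It is *nonlinear* if $|y_j|\ge2$. It *changes* species $s$, and any molecule of that species, if $\nu_{js}\ne0$.

We make two standing assumptions.

- The network is *closed*: there are positive integer masses $w_s$ with $w\cdot\nu_j\le0$ for all $j$. Thus degradation is allowed, inflow is not, and every $\nu_j$ has a negative entry.
- Every species is changed by some reaction. A species whose count never changes can be absorbed into the rates.

The state $x\in\mathbb Z_+^d$ lists the numbers of molecules, and $e_x$ is the corresponding basis vector. Mass action assigns to reaction $j$ the operator

$$A_je_x=a_j(x)\,(e_{x+\nu_j}-e_x),\qquad a_j(x)=\prod_{s}x_s(x_s-1)\cdots(x_s-y_{js}+1).$$

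### 1.2 A master equation with time-varying rates

In a volume $V\ge1$ we use the finite, invariant state space $\mathcal X_V=\{x\in\mathbb Z_+^d: w\cdot x\le V\}$ and the classical scaling:

$$\mathbf p'=\mathcal A(t)\mathbf p,\qquad \mathcal A(t)=\sum_{j=1}^Rc_j(t)\hat A_j,\qquad \hat A_j=V^{1-|y_j|}A_j. \tag{1.2}$$

The rates $c(t)$ are *admissible* if they are piecewise continuous with values in $K$. Here $K\subset[0,\infty)^R$ is a fixed compact convex set that spans $\mathbb R^R$. Examples are any small box, and the segment $\{(1+f,1-f):|f|\le1\}$ for isomerisation.

Two quantities concern us. The first is the dimension of the real Lie algebra $\mathfrak g_V$ generated by the $A_j$ on $\mathcal X_V$. This is the number of exponentials in the Wei–Norman product.

For the second, let $\Omega_m(t)$ be the coefficient of $\varepsilon^m$ in the logarithm of the fundamental matrix of $\mathbf p'=\varepsilon\mathcal A(t)\mathbf p$. The Magnus series is $\sum_m\Omega_m(t)$. The *Magnus time* $\tau_V$ is the supremum of those $T$ for which it converges for all $t\le T$ and all admissible rates.

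### 1.3 Three types of network

A *catalyst* of a reaction is a reactant which that reaction does not change. Deleting the catalysts from both sides leaves the *core*. For example, $S_1+S_2\to S_1+S_3$ has core $S_2\to S_3$, whereas $S_1+S_2\to2S_2$ is its own core.

Reaction $i$ is *detached* if, for every reaction $j$ with a different core,

- **(D1)** $i$ changes no reactant of $j$, and
- **(D2)** $j$ changes no reactant of the core of $i$.

Suppose every nonlinear reaction is detached and has at most one catalyst. Then the network is of **Type I** if no reaction has a catalyst, and of **Type II** otherwise. All remaining networks are of **Type III**.

Under the assumptions above, Theorems 1 and 2 establish the following behaviour for large $V$. The constant $C$ depends only on the network and on $K$.

| Type | Example | $\dim\mathfrak g_V$ | $\tau_V$ |
|---|---|---|---|
| I | $S_1\leftrightarrow S_2$ | $\le C$ | $\ge1/C$ |
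| II | $S_1\leftrightarrow S_2,\ \ S_1+S_3\to S_1+S_4$ | $\ge V/C$ | $\ge1/C$ |
| III | $S_1+S_2\leftrightarrow S_3\to S_1+S_4$ | $\ge V/C$ | between $1/(CV)$ and $C/V$ |

The second example is an enzyme that switches on and off while converting a substrate. Merely allowing its product to decay, $S_4\to\emptyset$, moves it to Type III.

Theorem 3 finds the algebra exactly for one reversible reaction with no species on both sides. On a class of $N+1\ge2$ states, its dimension is $2$ for isomerisation and $N(N+1)$ in every other case.

## 2 The Lie algebra of a reaction network

### 2.1 A special property of Types I and II

Identify $e_x$ with the monomial $z^x$, as in Doi's formalism [7]. Then $A_j=(z^{y_j'}-z^{y_j})\partial^{y_j}$.

Suppose the network is of Type I or II. Let $\Gamma$ be the set of cores of its nonlinear reactions. For $\gamma=(u\to u')\in\Gamma$, put $D_\gamma=(z^{u'}-z^u)\partial^u$. These operators commute with one another, by (D1).

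Let $L$ consist of the species changed by no core in $\Gamma$. Let $L'\supseteq L$ consist of the species that are reactants of no core in $\Gamma$. Set

$$\mathfrak h=\operatorname{span}\{z^y\partial_s:\ s\in L,\ \operatorname{supp}y\subseteq L',\ w\cdot y\le w_s\}.$$

These conditions are preserved by commutation, so $\mathfrak h$ is a finite-dimensional Lie algebra, independent of $V$, which acts on $\mathcal X_V$. It commutes with every $D_\gamma$, because $D_\gamma$ involves no $z_s$ with $s\in L$ and no $\partial_s$ with $s\in L'$.

Each reaction $j$ is of one of three kinds.

**(a)** Its core is not in $\Gamma$. Then it has one reactant, which lies in $L$ by (D1). Its products lie in $L'$ by (D2). Hence $\hat A_j\in\mathfrak h$.

**(b)** It has core $\gamma\in\Gamma$ and no catalyst. Then $\hat A_j$ is a multiple of $D_\gamma$.

**(c)** It has core $\gamma=(u\to u')\in\Gamma$ and one catalyst, of species $s$. Then $s\in L$ by (D1), and $\hat A_j=(z_s\partial_s)\,V^{-|u|}D_\gamma$, with $z_s\partial_s\in\mathfrak h$.

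Kind (c) does not occur in Type I, so in that case

$$\dim\mathfrak g_V\le\dim\mathfrak h+|\Gamma|. \tag{2.1}$$

### 2.2 Leading terms

For lower bounds we use difference operators. Let $E^\mu e_x=e_{x+\mu}$ for $x,\mu\in\mathbb Z^d$, and let a polynomial $p$ act by $pe_x=p(x)e_x$. Then

$$[p,E^\mu]=E^\mu\Delta_\mu p,\qquad \Delta_\mu p(x)=p(x+\mu)-p(x).$$

Abbreviate $E_j=E^{\nu_j}$, $\Delta_j=\Delta_{\nu_j}$ and $J_j=E_ja_j$. Thus $A_j=J_j-a_j$, and

$$[A_i,A_j]=[J_i,J_j]+J_i\,\Delta_ia_j-J_j\,\Delta_ja_i. \tag{2.2}$$

The terms of highest degree show that $\Delta_\mu a_j\ne0$ exactly when $\operatorname{supp}\mu$ meets $\operatorname{supp}y_j$.

The $A_j$ generate a Lie algebra $\mathfrak G$ of finite sums $\sum_\mu E^\mu p_\mu$. Its restriction to $\mathcal X_V$ is $\mathfrak g_V$.

By an *order* we mean a total order $\prec$ on $\mathbb Z^d$ that is compatible with addition. The *leading term* of a nonzero sum is its nonzero term with the largest exponent $\mu$. Leading terms multiply.

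The leading terms of elements of $\mathfrak G$ with exponent $\mu$, together with zero, form a vector space $\mathcal L_\mu$, and

$$[\mathcal L_\lambda,\mathcal L_\mu]\subseteq\mathcal L_{\lambda+\mu}.$$

Put $M=\{\mu:\mathcal L_\mu\ne0\}$. If $\nu_j\succ0$ then $\nu_j\in M$, while if $\nu_j\prec0$ then $a_j\in\mathcal L_0$.

Call a species $s$, and its molecules, *mobile* if $\mu_s\ne0$ for some $\mu\in M$. Equivalently, $\mu_s\neq0$ for some $\mu\in\operatorname{span}M$. An order *exposes* reaction $i$ if $\nu_i\prec0$ and at least two reactants of $i$ are mobile.

### 2.3 Exposing a reaction

**Lemma 1.** *In a network of Type III, some order exposes some reaction.*

*Proof.* Choose a nonlinear reaction $i$ that is not detached or has at least two catalysts.

Write $\bar\mu$ for the class of $\mu$ in $\mathbb R^d/\mathbb R\nu_i$. Order this quotient lexicographically in some basis. The basis can be chosen to prescribe the signs of any linearly independent vectors. Declare $\mu\succ0$ if $\bar\mu>0$ or if $\mu$ is a negative multiple of $\nu_i$. We use only orders of this form, so always $\nu_i\prec0$.

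**Case 1: (D1) fails.** Some reaction $j$ with a different core has $\Delta_ia_j\ne0$. We claim that

$$\bar\nu_j\le0\quad\Longrightarrow\quad\nu_i\in\operatorname{span}M. \tag{2.3}$$

If $\bar\nu_j<0$, the leading term of (2.2) is $J_i\Delta_ia_j$, so $\nu_i\in M$. If $\nu_j$ is a negative multiple of $\nu_i$, then $\nu_j\in M$.

If $\nu_j$ is a positive multiple of $\nu_i$, so are all exponents in (2.2), and it suffices to show that the commutator is nonzero. For $\nu_j\ne\nu_i$ this follows from $\Delta_ia_j\neq0$. For $\nu_j=\nu_i$, the coefficient of $E_i$ is $a_i\Delta_ia_j-a_j\Delta_ia_i$. Its part of degree $|y_i|+|y_j|-1$ is

$$x^{y_i+y_j}\sum_s\frac{\nu_{is}(y_{js}-y_{is})}{x_s},$$

which is nonzero because the cores differ. This proves (2.3).

When $\nu_i\in\operatorname{span}M$, all reactants of the core of $i$ are mobile. If there are at least two, any order with $\bar\nu_j\le0$ exposes $i$. Otherwise $i$ has a catalyst, of species $s$ say. Then $\nu_{is}=0$. Put $\kappa=\nu_{js}$.

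*Suppose $\kappa=0$.* Take a reaction $k$ that changes $s$. Comparing $s$th coordinates shows that $\bar\nu_k\notin\mathbb R\bar\nu_j$, so we may arrange $\bar\nu_j\le0<\bar\nu_k$. Then $\nu_k\in M$. Both the catalyst and the reactant of the core are mobile.

*Suppose $\kappa\ne0$.* Arrange $\bar\nu_j>0$, so that $\nu_j\in M$ and the catalyst is mobile. If $j$ changes a second reactant of $i$, we are done. Otherwise $a_i=x_sb$, where $b$ involves only species that $j$ does not change.

The two largest possible exponents in $[A_j,[A_j,A_i]]$ are $2\nu_j\succ2\nu_j+\nu_i$. The first belongs to $-[J_j,[J_j,a_i]]$. This vanishes, because $[a_i,J_j]=\kappa J_jb$ commutes with $J_j$. The second belongs to $J_j^2J_i-2J_jJ_iJ_j+J_iJ_j^2$. With

$$\alpha_l=a_j(x+l\nu_j),\qquad r_l=a_j(x+l\nu_j+\nu_i)/\alpha_l,$$

its coefficient is

$$b\,\alpha_0\alpha_1\big[x_s(r_0r_1-2r_1+1)+2\kappa(1-r_1)\big].$$

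The rational functions $r_l$ do not involve $x_s$, since $\nu_{is}=0$ and $a_j$ is a product of univariate factors. Also $r_1\not\equiv1$, since $\Delta_ia_j\neq0$. The coefficient is therefore nonzero, and $2\nu_j+\nu_i\in M$. Hence $\nu_i\in\operatorname{span}M$, and $i$ is exposed.

**Case 2: (D1) holds.** Use any of our orders. If $j$ has a different core, then $E_i$ commutes with $a_j$, so

$$[A_i,A_j]=(E_i-1)J_j\,\Delta_ja_i. \tag{2.4}$$

Thus $\nu_j\in M$ whenever $j$ changes a reactant of $i$.

Call a reactant of $i$ *disturbed* if some reaction with a different core changes it. Disturbed reactants are mobile, so we may assume there is at most one. Every catalyst is disturbed, by our second standing assumption. Hence $i$ has at most one catalyst, and by the choice of $i$ condition (D2) must fail.

The unique disturbed reactant therefore belongs to the core, and $i$ has no catalyst. Let $s$ be its species, and choose $j$ with a different core and $\kappa=\nu_{js}\ne0$. We have $\nu_{is}\ne0$ and $a_i=x_sb$. The factor $b$ is nonconstant, and its species are changed by $i$ but not by $j$. In particular $\Delta_ib\ne0$.

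Put $D=(E_i-1)b$, so that $A_i=Dx_s$. The operator $J_j$ commutes with $E_i$ and with $b$. By (2.4), $X=J_jD$ belongs to $\mathfrak G$. Using $[x_s,D]=\nu_{is}E_ib$, we find

$$[A_i,X]=J_jD\,(\kappa D+\nu_{is}E_ib),$$

$$[X,[A_i,X]]=\nu_{is}J_j^2D\,[D,E_ib]=-\nu_{is}J_j^2D\,E_i\,b\,\Delta_ib.$$

The leading term of $D$ is $-b$, so the last operator has leading exponent $2\nu_j+\nu_i$. Since $\nu_j\in M$, again $\nu_i\in\operatorname{span}M$. All reactants of $i$ are now mobile. ∎

### 2.4 Constructing long jumps

Two mobile reactants are enough to produce arbitrarily long jumps. We also need to control the degrees of their coefficients, so that the jumps survive restriction to $\mathcal X_V$.

**Lemma 2.** *Suppose an order exposes reaction $i$. Then there are $\lambda,\mu\in\mathbb Z^d$, with $\Delta_\mu a_i\ne0$, and a positive integer $C_0$ such that, for every $n\ge1$,*

$$\text{some }X_n\in\mathfrak G\text{ has leading term }E^{\lambda+n\mu}p_n,\qquad\deg p_n\le C_0n. \tag{2.5}$$

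*Proof.* A generic $v\in\operatorname{span}M$ is nonzero on every mobile species. Hence $a_i(x+\theta v)$ has degree at least two in $\theta$, and the directional derivative $\partial_v^2a_i$ is nonzero. By bilinearity, $\partial_\lambda\partial_\mu a_i\ne0$ for some $\lambda,\mu\in M$.

Now $\Delta_\mu=\partial_\mu(1+\partial_\mu/2+\cdots)$, and the second factor is invertible on polynomials. So $h=\Delta_\lambda a_i$ satisfies $\Delta_\mu h\ne0$. In particular $\Delta_\mu a_i\ne0$.

Take nonzero $P\in\mathcal L_\lambda$ and $Q\in\mathcal L_\mu$. Since $a_i\in\mathcal L_0$ and $[a_i,Ph^r]=Ph^{r+1}$, every $Ph^r$ lies in $\mathcal L_\lambda$. Consequently $\mathcal L_{\lambda+n\mu}$ contains

$$\operatorname{ad}_Q^n(Ph^r)=\sum_{k=0}^n(-1)^k\binom nkQ^{n-k}Ph^rQ^k=E^{\lambda+n\mu}\sum_{k=0}^nf_k(x)\,h(x+k\mu)^r.$$

Here the $f_k$ are nonzero polynomials of degree $O(n)$, independent of $r$.

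The polynomials $h(x+k\mu)$ are distinct, since a polynomial that is periodic along $\mu$ is constant along $\mu$. Their Vandermonde determinant is therefore nonzero. So the sum cannot vanish for all $r=0,\ldots,n$, and a nonzero one serves as $p_n$. ∎

Type II networks satisfy (2.5) too, for a suitable order and some $\mu\neq0$. Take a reaction $i$ with a catalyst $s$, so that $A_i=x_sD_\gamma$, and a reaction $j$ with $\kappa=\nu_{js}\ne0$. By (D1) and (D2), $D_\gamma$ commutes with $a_j$ and $E_j$. It also commutes with $x_s$. Hence

$$\operatorname{ad}_{A_i}^nA_j=\kappa^nJ_jD_\gamma^n.$$

Any order with $\nu_i\succ0$ gives (2.5) with $\lambda=\nu_j$ and $\mu=\nu_i$.

### 2.5 Counting dimensions

Assume (2.5) with $\mu\neq0$. The cube $\{0,\ldots,m-1\}^d$, where $m=\lfloor V/\sum_sw_s\rfloor$, lies in $\mathcal X_V$. By the Schwartz–Zippel lemma [19], a nonzero polynomial of degree at most $C_0n$ vanishes on at most a fraction $C_0n/m$ of this cube.

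Each $p_n$ with $n\le m/(2C_0)$ is thus nonzero on at least half the cube. By averaging, some state $x$ has $p_n(x)\ne0$ for at least half of these $n$. The corresponding vectors $X_ne_x$ have distinct highest indices $x+\lambda+n\mu$, so they are linearly independent. Together with (2.1), this proves

**Theorem 1.** *For a network as in §1.1 there is a constant $C$ with the following properties. In Type I, $\dim\mathfrak g_V\le C$ for all $V$. In Types II and III, for all large $V$,*

$$\dim\mathfrak g_V\ \ge\ \max_{x\in\mathcal X_V}\dim(\mathfrak g_Ve_x)\ \ge\ V/C.$$

## 3 The Magnus expansion

### 3.1 Isomerisation revisited

By (1.1), the fundamental matrix for $\varepsilon(A^{[0]}+fA^{[1]})$ is

$$\exp\big(\varepsilon tA^{[0]}\big)\exp\Big(\varepsilon\int_0^t e^{2\varepsilon r}f(r)\,dr\;A^{[1]}\Big).$$

Comparison with the same formula for constant $f$ identifies its logarithm:

$$\sum_m\varepsilon^m\Omega_m(t)=\varepsilon tA^{[0]}+\frac{2\varepsilon^2t}{e^{2\varepsilon t}-1}\int_0^te^{2\varepsilon r}f(r)\,dr\;A^{[1]}. \tag{3.1}$$

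The nearest possible poles are $\varepsilon=\pm\pi\mathrm i/t$, so the series converges for $t<\pi$.

Now take $f(r)=\sin r$ and $\pi<t<2\pi$, and put $\omega=2\pi/t$. At $\varepsilon=\pi\mathrm i/t$ the integral equals

$$\frac{1-\cos t+\mathrm i\omega\sin t}{1-\omega^2}\neq0,$$

so the series diverges. Thus **$\tau_V=\pi$ for isomerisation with rates $1\pm f$**.

Convergence for all $t\ge0$ is asserted in [11]. The closed form (3.1) at $\varepsilon=1$ is indeed valid for all $t$, but beyond $\pi$ it is in general an analytic continuation of the series.

### 3.2 Lower bounds for the Magnus time

The explicit formula for the Magnus terms [20] writes $\Omega_m(t)$ as a sum of $m!$ integrals over a simplex of volume $t^m/m!$. Each integrand is a nested commutator of $m$ values of $\mathcal A$, with a coefficient of modulus at most one. Therefore

$$\|\Omega_m(t)\|\le t^m\sup_{t_1,\ldots,t_m}\big\|[\mathcal A(t_1),[\mathcal A(t_2),\ldots,\mathcal A(t_m)]\cdots]\big\|. \tag{3.2}$$

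Use the $\ell^1$ operator norm, and let $k_0=\max_{c\in K}\sum_jc_j$. Since $\|\hat A_j\|\le2V$, every network satisfies

$$\tau_V\ge\frac1{4k_0V}. \tag{3.3}$$

Types I and II do much better. Reactions of kind (b) in §2.1 commute with all reactions, so they contribute only to $\Omega_1$. Every other reaction has $\hat A_j=h_jZ_j$, with $h_j\in\mathfrak h$ independent of $V$. The factor $Z_j$ is $1$ or $V^{-|u|}D_\gamma$, so $\|Z_j\|\le2$. These factors commute with $\mathfrak h$ and with one another, and hence

$$[\hat A_{j_1},[\ldots,\hat A_{j_m}]\cdots]=[h_{j_1},[\ldots,h_{j_m}]\cdots]\,Z_{j_1}\cdots Z_{j_m}.$$

Choose a norm on $\mathfrak h$ with $|[h,h']|\le|h||h'|$, and a positive bound $\beta$ for the $|h_j|$. Let $C_V$ be the norm of the representation of $\mathfrak h$ on $\mathcal X_V$. For $m\ge2$, (3.2) gives

$$\|\Omega_m(t)\|\le C_V(2\beta k_0t)^m.$$

The volume enters only through the prefactor. Thus

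$$\tau_V\ge\frac1{2\beta k_0}\qquad\text{in Types I and II}. \tag{3.4}$$

### 3.3 A role for the Bernoulli numbers

The poles in (3.1) come from $\zeta/(e^\zeta-1)$, the generating function of the Bernoulli numbers. Their relevance to convergence goes back to Magnus; see [3, 5, 17]. We need a bound that applies on the whole Lie algebra, however small $K$ may be.

The convex set $\hat K=\{\theta c:0\le\theta\le1,\ c\in K\}$ contains zero and spans $\mathbb R^R$. It therefore contains a cube $c^*+[-\delta,\delta]^R$ with $\delta>0$.

**Lemma 3.** *Let $\rho>0$ be the spectral radius of $\operatorname{ad}_{\hat A_i}$ on $\mathfrak g_V$, for some reaction $i$. Then $\tau_V\le16\pi e/(\delta\rho)$.*

*Proof.* Fix $0<t<\tau_V$ and positive $t_1,\ldots,t_q$ with sum $t$. Write $\hat A(c)=\sum_jc_j\hat A_j$. For $\mathbf c=(c^{(1)},\ldots,c^{(q)})$ near $0$ in $\mathbb C^{Rq}$, expand

$$\log\big(e^{t_q\hat A(c^{(q)})}\cdots e^{t_1\hat A(c^{(1)})}\big)=\sum_mP_m(\mathbf c) \tag{3.5}$$

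in homogeneous polynomials. We first show that this series converges on a complex polydisc whose radius does not depend on $q$. In this proof the norm of a matrix is the largest modulus of its entries.

Suppose $c^{(l)}=\theta_lk^{(l)}$, with $k^{(l)}\in K$ and $0\le\theta_l\le1$. Then the $P_m(\mathbf c)$ are the Magnus terms for rates that take the value $k^{(l)}$ for a time $\theta_lt_l$. Hence $\sup_m\|P_m(\mathbf c)\|$ is finite at every point of the cube $\mathcal Q=(c^*+[-\delta,\delta]^R)^q$.

We use the inequality of Brudnyi and Ganzburg [4]. Suppose a real polynomial of degree at most $m$ is bounded in modulus by $H$ on a measurable fraction $1-\eta^D$ of a convex body in $\mathbb R^D$, where $0\le\eta<1$. Then on the whole body it is bounded by $H\,T_m\big(\frac{1+\eta}{1-\eta}\big)$, where $T_m$ is the Chebyshev polynomial.

The sets $\{\mathbf c\in\mathcal Q:\sup_m\|P_m(\mathbf c)\|\le H\}$ exhaust $\mathcal Q$ as $H\to\infty$, and $T_m(5/4)\le2^m$. So, for some $H$,

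$$\sup_{\mathcal Q}\|P_m\|\le H2^m\qquad\text{for all }m.$$

Let $\tilde P_m$ be the symmetric multilinear form of $P_m$, and let $\mathbf c^*$ be the centre of $\mathcal Q$. Polarisation gives

$$2^mm!\Big(\frac\delta m\Big)^m\tilde P_m(v_1,\ldots,v_m)=\sum_{\epsilon_l=\pm1}\epsilon_1\cdots\epsilon_m\,P_m\Big(\mathbf c^*+\frac\delta m\sum_l\epsilon_lv_l\Big).$$

Since $m^m/m!\le e^m$, we get $\|\tilde P_m\|\le H(2e/\delta)^m$ on real vectors with $\|v_l\|_\infty\le1$. Splitting a complex $\mathbf c$ into real and imaginary parts yields

$$\|P_m(\mathbf c)\|\le H\big(4e\|\mathbf c\|_\infty/\delta\big)^m.$$

Thus (3.5) is holomorphic for $\|\mathbf c\|_\infty<\delta/(4e)$.

Now take $q=2r+2$ and $t_1=t/2$, and specialise (3.5) to

$$\log\big(g\,e^{s_0\hat A_{j_0}}g^{-1}e^{z\hat A_i}\big),\qquad g=e^{s_1\hat A_{j_1}}\cdots e^{s_r\hat A_{j_r}}.$$

This extends holomorphically to $|z|<\delta t/(8e)$ and small $s_0,\ldots,s_r$. By the formula for the derivative of the exponential, its coefficient of $s_0s_1\cdots s_r$ is, for small $z$,

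$$\sum_{m\ge0}\frac{\mathrm B_m}{m!}z^m\operatorname{ad}_{\hat A_i}^mY,\qquad Y=[\hat A_{j_1},[\ldots,[\hat A_{j_r},\hat A_{j_0}]\cdots]].$$

This series must therefore converge for $|z|<\delta t/(8e)$. Such $Y$, with $r\ge0$, span $\mathfrak g_V$. So the series also converges when $Y$ is a complex eigenvector whose eigenvalue has modulus $\rho$. Its radius of convergence is then $2\pi/\rho$, whence $\delta t/(8e)\le2\pi/\rho$. ∎

### 3.4 Long jumps give large eigenvalues

Let the network be of Type III. Take $i$, the order and the $X_n$ from Lemmas 1 and 2, and put $\sigma=\lambda+n\mu$.

The leading term of $A_i$ is $-a_i$. Hence the coefficient of $E^\sigma$ in $\operatorname{ad}_{A_i}^mX_n$ is $(-\Delta_\sigma a_i)^mp_n$.

Suppose $x\in\mathcal X_V$ and $p_n(x)\ne0$. Then $x+\sigma\in\mathcal X_V$ by invariance, and the value of this coefficient at $x$ is an entry of the restricted matrix. Letting $m\to\infty$ shows that the spectral radius in Lemma 3 satisfies

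$$\rho\ge V^{1-|y_i|}\,|a_i(x+\sigma)-a_i(x)|. \tag{3.6}$$

It remains to choose $n$ and $x$. Since $\Delta_\mu a_i\ne0$, the derivative $\partial_\mu\xi^{y_i}$ is a nonzero polynomial in $\xi$. Choose a closed ball $\mathcal B$ inside $\{\xi>0:w\cdot\xi<1\}$ on which $|\partial_\mu\xi^{y_i}|\ge\beta_0>0$. Let $\xi_0$ be its centre.

Put $n=\lfloor\epsilon V\rfloor$, for a small fixed $\epsilon>0$. A nonzero polynomial of degree at most $C_0n$ cannot vanish on the whole grid $\lfloor V\xi_0\rfloor+\{0,\ldots,C_0n\}^d$. Choose $x$ in this grid with $p_n(x)\ne0$.

If $\epsilon$ is small enough, both $x/V$ and $(x+n\mu)/V$ lie in $\mathcal B$ for all large $V$. On bounded sets, $V^{-|y_i|}a_i(V\xi)=\xi^{y_i}+O(1/V)$. The mean value theorem and (3.6) now give

$$\rho\ge\beta_0\epsilon V-O(1).$$

With Lemma 3, (3.3) and (3.4), we have proved

**Theorem 2.** *Consider a network as in §1.1, and a compact convex set $K\subset[0,\infty)^R$ that spans $\mathbb R^R$. There is a constant $C$ such that $\tau_V\ge1/C$ for all $V$ in Types I and II, whereas in Type III*

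$$\frac1{CV}\le\tau_V\le\frac CV\qquad\text{for all large }V.$$

For reversible chemistry the classification is particularly simple.

**Corollary.** *Suppose in addition that $\sum_j\theta_j\nu_j=0$ for some positive numbers $\theta_j$. This holds if the network is reversible, or if its rate equations have a positive steady state for some positive constant rates. If every reaction is an isomerisation $S_r\to S_s$, the network is of Type I. Otherwise it is of Type III.*

*Proof.* Each reaction $i$ has $\nu_{is}<0$ for some $s$, and then $\nu_{js}>0$ for some $j$. So (D2) fails, no reaction is detached, and any nonlinear reaction forces Type III.

Suppose instead that all $|y_j|=1$, which gives Type I. From $\sum_j\theta_j\,w\cdot\nu_j=0$ we get $w\cdot\nu_j=0$, and so $|y_j'|\ge1$, for every $j$. Then $\sum_j\theta_j(|y_j'|-1)=0$ forces all $|y_j'|=1$. ∎

## 4 The Lie algebra of one reversible reaction

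Consider $y\leftrightarrow y'$, where $y$ and $y'$ are nonzero and have disjoint supports. Examples are dimerisation $2S_1\leftrightarrow S_2$ and binding $S_1+S_2\leftrightarrow S_3$. A communicating class is a segment $x+k(y'-y)$, $k=0,\ldots,N$. On it the two reactions act by

$$Fe_k=a_k(e_{k+1}-e_k),\qquad Ge_k=b_k(e_{k-1}-e_k),$$

where subscripts now label states, and $a_N=b_0=0$.

**Theorem 3.** *Let $y,y'$ be nonzero with disjoint supports, and suppose $|y|+|y'|\ge3$. On every communicating class with $N+1\ge2$ states, $F$ and $G$ generate the Lie algebra of all real matrices with zero column sums. Its dimension is $N(N+1)$.*

*Proof.* By symmetry, assume $|y'|\ge2$. We begin with the shape of the rates.

The sequence $b_k$ is a product of factors $r!\binom{m+kr}{r}$, with $m\ge0$ and $r\ge1$. Each factor is nonnegative, strictly increasing and convex in $k$. It is strictly convex if $r\ge2$. A product of two nonnegative, strictly increasing, convex sequences is strictly increasing and strictly convex. The same reasoning applies to $a_{N-k}$. Therefore

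$$b\text{ is strictly increasing and strictly convex},\qquad a\text{ is strictly decreasing and convex}.$$

**Step 1: the lower triangle.** Write $G=W\Lambda W^{-1}$, where $\Lambda=-\operatorname{diag}(b_0,\ldots,b_N)$ and $W$ is unit upper triangular. The zeroth row of $W^{-1}$ is $(1,\ldots,1)$. Put $H=W^{-1}FW$. We must show that the Lie algebra $\mathfrak l$ generated by $\Lambda$ and $H$ consists of all matrices whose zeroth row vanishes.

Let $U_{kl}=e_ke_l^\top$, so that $[\Lambda,U_{kl}]=(b_l-b_k)U_{kl}$. We separate entries by these eigenvalues, a familiar device in control theory [13].

The matrix $H$ is upper Hessenberg, with $H_{k+1,k}=a_k\ne0$. Its subdiagonal positions have the eigenvalues $b_k-b_{k+1}$, which are negative and distinct. All its other nonzero entries have nonnegative eigenvalues. A polynomial in $\operatorname{ad}_\Lambda$ therefore extracts each $U_{k+1,k}$ from $H$. Hence $\mathfrak l$ contains every strictly lower triangular matrix.

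**Step 2: for each $k=2,\ldots,N$, some $H_{pq}$ with $p<k\le q$ is nonzero.** Suppose not. Then $(1-\theta)\Lambda+\theta H$ is block lower triangular, with a leading block of size $k$.

This matrix is similar to $(1-\theta)G+\theta F$, whose eigenvalues are real and simple for $0\le\theta\le1$. Indeed, the latter is tridiagonal with positive off-diagonals for $0<\theta<1$, and triangular with distinct diagonal entries at the endpoints. The leading block carries the $k$ largest eigenvalues at $\theta=0$. By continuity it also does so at $\theta=1$. Thus

$$\sum_{p<k}H_{pp}=-\sum_{p<k}a_{N-p}. \tag{4.1}$$

We compute the same trace directly. It equals $\operatorname{tr}(\Pi F)$, where

$$\Pi=W\begin{pmatrix}I_k&0\\0&0\end{pmatrix}W^{-1}=\begin{pmatrix}I_k&*\\0&0\end{pmatrix}.$$

The $(k-1,k)$ entry of $G\Pi=\Pi G$ gives $\Pi_{k-1,k}=b_k/(b_k-b_{k-1})$. Hence

$$\sum_{p<k}H_{pp}=-\sum_{p<k}a_p+\frac{a_{k-1}b_k}{b_k-b_{k-1}}.$$

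Comparison with (4.1) yields

$$\sum_{p=0}^{k-1}(a_{k-1-p}-a_{N-p})=\frac{a_{k-1}b_k}{b_k-b_{k-1}}. \tag{4.2}$$

By convexity of $a$, each term on the left is at least $a_{k-1}-a_N=a_{k-1}$. So the left side is at least $ka_{k-1}$. By strict convexity of $b$, and since $k\ge2$, we have $b_k<k(b_k-b_{k-1})$. So the right side is less than $ka_{k-1}$, a contradiction.

**Step 3: the remaining entries.** Fix $k\ge2$, and take $p,q$ from Step 2. Commute $H$ with $U_{qk}$ if $q>k$, and then with $U_{k-1,p}$ if $p<k-1$. This produces $X\in\mathfrak l$ with $X_{k-1,k}=\pm H_{pq}\ne0$.

Taking diagonal parts preserves $\mathfrak l$, since it is the spectral projection onto the kernel of $\operatorname{ad}_\Lambda$. The diagonal part of $[U_{k,k-1},X]$ is

$$X_{k-1,k}\,(U_{kk}-U_{k-1,k-1}).$$

These matrices for $k=2,\ldots,N$, together with $\Lambda$, span the same space as $U_{11},\ldots,U_{NN}$, because $\operatorname{tr}\Lambda\neq0$. Finally,

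$$[U_{k-1,k-1},[X,U_{kk}]]=X_{k-1,k}U_{k-1,k}+X_{k,k-1}U_{k,k-1}.$$

So $U_{k-1,k}\in\mathfrak l$ for every $k\ge2$. Their commutators supply all $U_{kl}$ with $1\le k<l$. ∎

For isomerisation, $a_k=N-k$ and $b_k=k$, and (4.2) holds for every $k$. The small algebra (1.1) occurs exactly at the equality case of the two convexity inequalities.

## 5 Discussion

### 5.1 When does binomial stay binomial?

Jahnke and Huisinga [12] solved monomolecular master equations by families of distributions with a fixed number of parameters. Our results give a converse.

For analytic vector fields, Krener's theorem [14] says that the set reachable from a point by piecewise constant controls, within any positive time, has interior in the integral manifold through that point. For (1.2), the manifold through $\mathbf p$ has dimension $\dim(\mathfrak g_V\mathbf p)$.

In Type I, the solutions from a given initial distribution thus stay in a manifold of bounded dimension. In Types II and III, for large $V$, the distributions reachable from a suitable initial state contain a manifold of dimension at least $V/C$.

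In the setting of Theorem 3, the algebra contains $v\mathbf 1^\top$ for every $v$ with zero sum. So *two time-varying rates reach an open subset of the whole probability simplex of the class, from any initial distribution*.

Related results have different hypotheses or conclusions. Anderson, Schnoerr and Yuan [1] characterise when a product of Poisson distributions persists under constant rates. Behr, Duchamp and Penson [2] single out networks with at most one reactant per reaction by the closure of their moment equations.

### 5.2 Other Lie algebras of reactions and bosons

House [10] applied the Wei–Norman method to particular population models. Pechuan-Jorge, Puzio and Smith [18] treated hierarchic first-order networks through Lie algebras with function-valued coefficients. The factorisation in §2.1 is akin to theirs, with the commuting operators $D_\gamma$ as coefficients.

The idea that one nonlinearity can generate a very large algebra is familiar from Lloyd and Braunstein [15]. The closest classification is that of Heib, Zeier and Bruschi [9]. They give finiteness criteria for algebras generated by free Hamiltonians and individual skew-Hermitian basis elements of the Weyl algebra. Reaction operators are not of that form, and no free Hamiltonian is available to separate their jump and diagonal parts. The orders of §2.2 do that work here. They also give the bounds in terms of $V$ that distinguish Types II and III, both of which have infinite-dimensional $\mathfrak G$.

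For driven quantum systems, numerical studies [6, 8] point to a Magnus radius that vanishes with growing size or cutoff when the system is interacting or nonlinear. Type III is a rigorous counterpart for closed chemical networks. Type II shows that, in this setting, an unbounded Lie algebra need not have that effect.

### 5.3 What remains open

The time $\tau_V$ is a worst case over admissible rates, for the matrix on all of $\mathcal X_V$. Theorem 2 does not locate the first divergence for a prescribed smooth rate. Nor does divergence of the series imply that a low-order truncation is inaccurate on a particular solution.

Networks with inflow or branching lie outside our assumptions. Theorem 3 excludes autocatalysis, and the exact algebra of a general Type III network remains to be found.

## 6 Conclusions

For closed mass-action networks, the list of reactions decides both whether the Lie algebra has bounded dimension and whether the Magnus time is bounded below. The first property implies the second, and the networks of Type II are exactly those for which the converse fails. Among reversible networks both properties belong to isomerisations alone. A single nonlinear reaction in such a network reduces the Magnus time to order $1/V$, so the elementary norm estimate already has the right order.
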